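# Information Design in Allocation with Costly Verification: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal decides whether to give a good to an agent whose signal about its value she can verify at a cost. A designer chooses the signal. Chen, Hu and Yang characterized the agent-optimal, principal-worst and principal-optimal information, and showed that agent-optimal information is always principal-worst. We give a short, self-contained proof under their assumptions: no transfers, a prior with positive density on a compact interval, and ties broken in the agent's favor. One pointwise bound solves the mechanism design problem. One inequality, evaluated at two cutoffs, does the rest. We also prove their robust-mechanism result and, for independent types and signals, their extensions to several agents.

## 1 Introduction

This paper gives a short proof of the main result of Chen, Hu and Yang (2022), henceforth CHY. A principal with reserve value $R$ may give a good to an agent, who always wants it. The good's value $t$ in the agent's hands has mean $\mu$ and a positive density on a compact interval. A designer chooses an unbiased signal $s$ of $t$, which the agent observes privately. The principal cannot use money, but she can check $s$ at cost $c>0$. She breaks ties in the agent's favor.

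With a single agent, CHY characterize the information that is best for the agent, worst for the principal, and best for the principal. They conclude that any information of the first kind is also of the second. We take these statements together as their main theorem. They appear below as Propositions 2, 3, 4 and 6, numbered as in CHY.

Our proof has two steps. First, a pointwise bound shows that no mechanism beats a lottery between two simple ones: allocate without checking, or check and allocate on the event $A=\{s\ge R+c\}$. Second, let $W$ be the principal's payoff from the latter mechanism. For every cutoff $a$,

$$W+(R+c-a)\Pr(A)=\mathbb E[(t-a)\mathbf 1_A]\le \mathbb E(t-a)^+ .$$

The left side is a weighted sum of the two parties' payoffs. The right side does not depend on the signal. Taking $a=R+c$ identifies the principal-optimal information. When $\mu<R$, taking the cutoff above which the mean of $t$ is $R+c$ identifies the agent-optimal information and shows at the same time that it leaves the principal nothing. The remaining cases follow directly from the first step.

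CHY's proof reduces to threshold mechanisms by an exchange argument and uses two lemmas about the threshold. It then bounds the agent's payoff by comparing integrated distribution functions, obtains the equality case by integration by parts, and treats the principal's optimum separately. The two steps above replace all of this. They use no theorem on optimal mechanisms, convex order, duality or extreme points. Our comparison is with the arXiv version of CHY; we have not consulted the proofs in the journal version (Chen, Hu and Yang, 2025).

With several agents whose types and signals are independent, equally short arguments give CHY's extensions. In particular, full information is principal-optimal because the principal can add noise to the reports herself. That argument requires no knowledge of the optimal mechanism.

After a review of related work, Section 2 describes the model and Section 3 solves the principal's problem for a fixed signal. Sections 4 and 5 treat information design for the agent and for the principal. Section 6 covers several agents, and Section 7 closes. The proofs are in Appendix A.

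### Related literature

The argument draws on three lines of work: costly verification, persuasion, and robust mechanism design.

The allocation model is due to Ben-Porath, Dekel and Lipman (2014). So are the favored-agent mechanism and the device of working with the lowest allocation probability. Lipman (2015) and Erlanson and Kleiner (2019) simplify their proof that threshold mechanisms are optimal. Hu and Li (2026) characterize optimal mechanisms for items of different qualities through mean-preserving scores. Our bound for several agents is the single-good case of their score bound, and it parallels the amortization of inspection costs in Kleinberg, Waggoner and Weyl (2016). We prove directly the parts of this theory that we need.

CHY model information as in Roesler and Szentes (2017). Once the mechanism is known, the agent faces a persuasion problem with two actions. Pooling high states until the receiver is indifferent is familiar from Kamenica and Gentzkow (2011) and Gentzkow and Kamenica (2016). General methods are in Dworczak and Martini (2019) and Kleiner, Moldovanu and Strack (2021). The inequality displayed above is the argument of Neyman and Pearson (1933). The resulting bound on $\Pr(A)$ is a known tail bound under convex order; see Fresen (2022, Propositions 2 and 3), who builds on Kemperman and Pinelis. We claim no novelty for these tools. The simplification comes from keeping the principal's payoff $W$ in the inequality, so that one line gives both optima, their equality cases and the conflict between the parties. The noise argument for several agents adapts the garbling idea of Blackwell (1953).

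For robust mechanisms we keep CHY's saddle-point argument, which is already short. Bayrak, Koçyiğit, Kuhn and Pınar (2022) study other ambiguity sets.

## 2 The model

### 2.1 Preliminaries

The type $t$ has distribution $F$ on $T=[\underline t,\bar t]$, with positive density and mean $\mu$. Allocating the good gives the principal $t-R$, and a check costs her $c>0$. Put

$$k:=R+c .$$

As in CHY, assume $0\le \underline t<R$ and $k\le\bar t<\infty$.

A *signal* is a $T$-valued random variable $s$, jointly distributed with $t$, such that $\mathbb E(t\mid s)=s$. Let $\mathcal G_F$ be the set of distributions of signals.[^1] We call $G\in\mathcal G_F$ an *information*, and we always write $s$ for a signal with distribution $G$. *Full information* is $F$, and *null information* is the point mass $\delta(\mu)$. We use the notation $x^+=\max\{x,0\}$ and $G^-(x)=\Pr(s<x)$.

[^1]: This is CHY's definition. They note that $\mathcal G_F$ is also the set of mean-preserving contractions of $F$. We do not use that description.

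### 2.2 Direct mechanisms

A *mechanism* is a pair of measurable functions $p,q:T\to[0,1]$ with $q\le p$. They give the probabilities of allocating and of checking after each report. A detected liar gets nothing, so incentive compatibility requires

$$p(x)\ge p(x')-q(x')\qquad\text{for all }x,x'\in T. \tag{IC}$$

Two mechanisms will matter. The *unchecked mechanism* has $p\equiv1$ and $q\equiv0$. The *checking mechanism* has $p(x)=q(x)=\mathbf 1\{x\ge k\}$. Both satisfy (IC).

### 2.3 Mechanism design and information design

Given $G$, the principal obtains

$$Y(G):=\max_{p,q}\ \mathbb E\big[p(s)(s-R)-c\,q(s)\big]\quad\text{subject to (IC)}. \tag{MD}$$

Ties favor the agent, so his payoff $U(G)$ is the largest value of $\mathbb E\,p(s)$ among solutions of (MD). An information is *agent-optimal* if it maximizes $U$ over $\mathcal G_F$. It is *principal-worst* if it minimizes $Y$, and *principal-optimal* if it maximizes $Y$.

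## 3 The optimal mechanism for a given $G$

The unchecked mechanism earns $\mu-R$. The checking mechanism earns

$$W(G):=\mathbb E(s-k)^+ .$$

**Proposition 1** (Ben-Porath, Dekel and Lipman, 2014). *For every $G\in\mathcal G_F$, we have $Y(G)=\max\{\mu-R,\,W(G)\}$. Moreover:*

1. *If $W(G)\le\mu-R$, then $U(G)=1$.*
2. *If $W(G)>\mu-R$, then $U(G)=\Pr(s\ge k)<1$.*

CHY state their results through the threshold $s^*$ that solves $\mathbb E(s^*-s)^+=c$, and they write $t^*$ for its value under $F$. With one agent, we need it only to match their statements. The map $x\mapsto\mathbb E(x-s)^+$ rises continuously from $0$ to $\infty$, and strictly so wherever it is positive. Hence $s^*$ is unique, and $s^*\ge k$ exactly when $\mathbb E(k-s)^+\le c$. Since $\mathbb E(k-s)^+=W(G)+k-\mu$, this reads

$$s^*-c\ge R\iff W(G)\le\mu-R. \tag{TH}$$

## 4 Agent-optimal information design

The following lemma is the only tool we use to compare signals.

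**Lemma 1.** *Let $G\in\mathcal G_F$ and $A=\{s\ge k\}$. For every $a\in T$,*

$$W(G)+(k-a)\Pr(A)\le\mathbb E(t-a)^+ ,$$

*with equality if and only if $A=\{t\ge a\}$ up to a null set.*

Suppose $\mu<R$. The function $a\mapsto\mathbb E[(t-k)\mathbf 1\{t\ge a\}]$ is continuous and strictly increasing on $[\underline t,k]$. It is negative at $\underline t$ and nonnegative at $k$. So there is a unique $s^\dagger\in(\underline t,k]$ with

$$\mathbb E\big[(t-k)\mathbf 1\{t\ge s^\dagger\}\big]=0. \tag{1}$$

If $k<\bar t$, then $s^\dagger<k$ and (1) says that $\mathbb E(t\mid t\ge s^\dagger)=k$. If $k=\bar t$, then $s^\dagger=\bar t$.

**Proposition 2.** *Let $G\in\mathcal G_F$.*

1. *If $\mu\ge R$, then $G$ is agent-optimal if and only if $s^*-c\ge R$. Null information satisfies this condition.*
2. *If $\mu<R$, then $G$ is agent-optimal if and only if $\Pr(s=k)=1-F(s^\dagger)$. One such information is the distribution $\hat G$ of the signal that equals $t$ when $t<s^\dagger$ and equals $k$ otherwise.*

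Part 2 comes from Lemma 1 at $a=s^\dagger$, which becomes

$$W(G)\le(k-s^\dagger)\big[1-F(s^\dagger)-U(G)\big]. \tag{2}$$

In words, the principal's payoff is at most a fixed multiple of the agent's shortfall from $1-F(s^\dagger)$. When the agent has no shortfall, the principal has no surplus.

## 5 Principal-related information design

### 5.1 Principal-worst information

**Proposition 3.** *The minimum of $Y$ over $\mathcal G_F$ is $(\mu-R)^+$, and null information attains it. Moreover:*

1. *If $\mu\ge R$, then $G$ is principal-worst if and only if $s^*-c\ge R$.*
2. *If $\mu<R$, then $G$ is principal-worst if and only if $G(k)=1$.*

**Proposition 4.** *If $G$ is agent-optimal, then it is principal-worst.*

The converse holds when $\mu\ge R$. It fails when $\mu<R$ and $k<\bar t$, since null information then gives the agent $0<1-F(s^\dagger)$.

### 5.2 Robust mechanisms

Now let the principal know only that the agent's private value has some distribution on $T$ with mean $\mu$. A mechanism is *robustly optimal* if it maximizes the infimum of her payoff over these distributions.

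**Proposition 5.** *The unchecked mechanism is robustly optimal if $\mu\ge R$, and the checking mechanism is robustly optimal if $\mu<R$. In both cases the guarantee is the principal-worst payoff $(\mu-R)^+$.*

### 5.3 Principal-optimal information

Lemma 1 at $a=k$ gives the last characterization.

**Proposition 6.** *Full information is principal-optimal. Moreover:*

1. *If $t^*-c\ge R$, then $Y(G)=\mu-R$ for every $G\in\mathcal G_F$.*
2. *If $t^*-c<R$, then $G$ is principal-optimal if and only if*
$$G^-(k)=F(k)\quad\text{and}\quad\mathbb E(s\mid s\ge k)=\mathbb E(t\mid t\ge k).$$

When $k=\bar t$, the conditioning events are null and the second equality is omitted.

## 6 Multiple agents

There are now agents $i=1,\dots,I$. Each has a prior $F_i$ on $T_i$ with mean $\mu_i$, a checking cost $c_i$, and $k_i=R+c_i$, all satisfying the assumptions of Section 2.1. The pairs $(t_i,s_i)$ are independent across agents. Bold letters denote profiles.

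A mechanism consists of measurable functions $0\le q_i\le p_i$ of the report profile, with $\sum_ip_i\le1$. Write $P_i(x)=\mathbb E\,p_i(x,\mathbf s_{-i})$ and $Q_i(x)=\mathbb E\,q_i(x,\mathbf s_{-i})$. Incentive compatibility requires

$$P_i(x')-Q_i(x')\le\varphi_i:=\inf_{x\in T_i}P_i(x)\qquad\text{for all }i\text{ and }x'\in T_i. \tag{IC-M}$$

Let $Y(\mathbf G)$ be the maximum of $\sum_i\mathbb E[p_i(\mathbf s)(s_i-R)-c_iq_i(\mathbf s)]$. Let $U(\mathbf G)$ be the largest total allocation probability among optimal mechanisms. Define $s_i^*$ and $s_i^\dagger$ agent by agent, and put

$$z_i:=\max\{s_i,s_i^*\}-k_i .$$

The next result records what we need from the theory of Ben-Porath, Dekel and Lipman (2014).

**Proposition 7.** *We have $Y(\mathbf G)=\mathbb E\max\{0,z_1,\dots,z_I\}$. If $s_i^*\ge k_i$ for some $i$, then $U(\mathbf G)=1$. Otherwise $U(\mathbf G)=1-\prod_iG_i^-(k_i)$.*

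### 6.1 Agent-optimal information

A profile is *aggregate agent-optimal* if it maximizes $U$.

**Proposition 8.**

1. *Suppose $\mu_j\ge R$ for some $j$. Then $\mathbf G$ is aggregate agent-optimal if and only if $s_i^*-c_i\ge R$ for some $i$. Null information for agent $j$ ensures this.*
2. *Suppose $\mu_i<R$ for all $i$. Then $\mathbf G$ is aggregate agent-optimal if and only if $\Pr(s_i=k_i)=1-F_i(s_i^\dagger)$ for all $i$. Every such profile has $Y(\mathbf G)=0$ and is principal-worst.*

In the first case an aggregate agent-optimal profile need not be principal-worst, as CHY observe. Take the parameters of their Example 1: two uniform types on $[0,1]$, $R=0.4$ and $c_1=c_2=0.08$. Give agent 1 null information and agent 2 full information. This profile is aggregate agent-optimal, and $Y\ge\mathbb E\max\{0.1,\,t_2-0.48\}>0.1$. Null information for both agents gives $Y=0.1$.

### 6.2 Principal-related information

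Let $y:=\max\{0,\mu_1-R,\dots,\mu_I-R\}$. The *highest-mean mechanism* ignores reports and never checks. It gives the good to an agent with the largest $\mu_i$ if that mean is at least $R$, and otherwise retains it.

**Proposition 9.**

1. *The minimum of $Y$ is $y$, and null information for all agents attains it.*[^2]
2. *Suppose each agent's distribution is known only to lie in a set of distributions on $T_i$ that all have mean $\mu_i$ and that includes $\delta(\mu_i)$. Then the highest-mean mechanism is robustly optimal.*

[^2]: CHY report the gross payoff $y+R$.

**Proposition 10.** *Full information for all agents is principal-optimal.*

## 7 Concluding remarks

With one agent, the comparison of signals comes down to one question: on which event should the good be allocated if its opportunity cost is $a$? The answer is always $\{t\ge a\}$. The principal's best information corresponds to $a=k$. When $\mu<R$, the agent's corresponds to $a=s^\dagger$, where the principal's surplus runs out.

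We have not treated the information acquisition game in CHY's appendix or the uniqueness of optimal mechanisms; the characterizations need neither. Our proof of Proposition 10 uses independence, so it does not address CHY's question about correlated signals.

## Appendix A Proofs

### A.1 One agent

**Proof of Proposition 1.** Take any mechanism and let $\varphi=\inf_T p$. By (IC), $q\ge p-\varphi$. Also $0\le p-\varphi\le1-\varphi$. Hence

$$
\begin{aligned}
p(s)(s-R)-c\,q(s)&\le\varphi(s-R)+(p(s)-\varphi)(s-k)\\
&\le\varphi(s-R)+(1-\varphi)(s-k)^+ .
\end{aligned}\tag{3}
$$

The expected payoff is therefore at most $\varphi(\mu-R)+(1-\varphi)W(G)$. The unchecked and checking mechanisms earn $\mu-R$ and $W(G)$, which proves the formula for $Y$.

If $W(G)\le\mu-R$, the unchecked mechanism is optimal, so $U(G)=1$.

If $W(G)>\mu-R$, an optimal mechanism must have $\varphi=0$ and equality in (3) almost surely. This forces $p(s)=0$ almost surely on $\{s<k\}$. Since the checking mechanism is optimal, $U(G)=\Pr(s\ge k)$. This probability is below one, for otherwise $W(G)=\mu-k<\mu-R$. ∎

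**Proof of Lemma 1.** The event $A$ is determined by $s$, and $\mathbb E(t\mid s)=s$. Thus

$$W(G)+(k-a)\Pr(A)=\mathbb E[(s-a)\mathbf 1_A]=\mathbb E[(t-a)\mathbf 1_A].$$

The difference $(t-a)^+-(t-a)\mathbf 1_A$ equals $|t-a|$ where exactly one of $A$ and $\{t\ge a\}$ occurs, and it is zero elsewhere. Since $\Pr(t=a)=0$, both claims follow. ∎

**Proof of Proposition 2.** Suppose $\mu\ge R$. By Proposition 1, $U(G)=1$ exactly when $W(G)\le\mu-R$. Null information satisfies this, because $W(\delta(\mu))=(\mu-k)^+$. Now (TH) gives part 1.

Suppose $\mu<R$. Then $W(G)\ge0>\mu-R$, so $U(G)=\Pr(s\ge k)$ for every $G$. Put $m=1-F(s^\dagger)$. By (1), $\mathbb E(t-s^\dagger)^+=(k-s^\dagger)m$. Lemma 1 at $a=s^\dagger$ therefore gives (2), that is,

$$0\le W(G)\le(k-s^\dagger)\,[m-U(G)].$$

Let $k<\bar t$, so that $s^\dagger<k$. The display shows that $U(G)\le m$. The signal defining $\hat G$ is unbiased by (1) and has mass $m$ at $k$. Hence the maximum of $U$ is $m$, and every $G$ with $\Pr(s=k)=m$ attains it. Conversely, if $U(G)=m$, the display gives $W(G)=0$. Then $s\le k$ almost surely, so $\Pr(s=k)=m$.

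If $k=\bar t$, both sides of Lemma 1 vanish at $a=k$, so $\{s\ge k\}$ is null. Every $G$ then has $U(G)=\Pr(s=k)=0=m$, and the claim again holds. ∎

**Proof of Proposition 3.** By Proposition 1, $Y(G)\ge(\mu-R)^+$, with equality exactly when $W(G)\le(\mu-R)^+$. Null information satisfies this condition. For $\mu\ge R$, the condition is $s^*-c\ge R$ by (TH). For $\mu<R$, it is $W(G)=0$, that is, $G(k)=1$. ∎

**Proof of Proposition 4.** If $\mu\ge R$, Propositions 2 and 3 give the same condition. If $\mu<R$, an agent-optimal $G$ has $U(G)=1-F(s^\dagger)$, so $Y(G)=W(G)=0$ by (2). ∎

**Proof of Proposition 5.** Under every distribution with mean $\mu$, the unchecked mechanism earns $\mu-R$ and the checking mechanism earns at least $0$. Under $\delta(\mu)$, no mechanism earns more than $(\mu-R)^+$. ∎

**Proof of Proposition 6.** Lemma 1 at $a=k$ says that $W(G)\le W(F)$, with equality exactly when $\{s\ge k\}=\{t\ge k\}$ up to a null set. Hence $Y(G)\le Y(F)$ by Proposition 1.

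If $t^*-c\ge R$, then $W(G)\le W(F)\le\mu-R$ by (TH), so $Y(G)=\mu-R$.

If $t^*-c<R$, then $W(F)>\mu-R$, so $G$ is principal-optimal exactly when $W(G)=W(F)$. In that case the events $\{s\ge k\}$ and $\{t\ge k\}$ agree almost surely. Together with $\mathbb E(t\mid s)=s$, this gives

$$\Pr(s\ge k)=\Pr(t\ge k)\quad\text{and}\quad\mathbb E[s\mathbf 1\{s\ge k\}]=\mathbb E[t\mathbf 1\{t\ge k\}].$$

These are the conditions in the proposition. Conversely, subtracting $k$ times the first equality from the second gives $W(G)=W(F)$. ∎

### A.2 Multiple agents

**Proof of Proposition 7.** By (IC-M), the definition of $s_i^*$, and independence,

$$c_i\,\mathbb E[p_i-q_i]\le c_i\varphi_i=\varphi_i\,\mathbb E(s_i^*-s_i)^+\le\mathbb E\big[p_i(\mathbf s)(s_i^*-s_i)^+\big].$$

Add $\mathbb E[p_i(\mathbf s)(s_i-k_i)]$ to both ends and sum over $i$. The principal's payoff is then at most

$$\mathbb E\sum_ip_i(\mathbf s)z_i\le\mathbb E\max\{0,z_1,\dots,z_I\}. \tag{4}$$

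We now attain this bound. Let $j$ maximize $s_i^*-k_i$, and put $v=s_j^*-k_j$. Ties among agents are broken by index.

Suppose $v<0$. Check and allocate to the agent with the highest $s_i-k_i$ if this number is nonnegative, and otherwise retain the good. Since $p_i=q_i$, (IC-M) holds. Since $z_i^+=(s_i-k_i)^+$, the bound is attained. Every optimal mechanism therefore has equality in (4). It must retain the good almost surely when all $z_i<0$, that is, when all $s_i<k_i$. This gives the formula for $U$.

Suppose $v\ge0$, and let $B=\{s_i-k_i\le v\text{ for all }i\ne j\}$. On $B$, give the good to $j$ unchecked. Off $B$, check and allocate to the agent with the highest $s_i-k_i$. For $i\neq j$ we have $p_i=q_i$. For $j$ we have $p_j-q_j=\mathbf 1_B\le p_j$, and $B$ does not depend on his report. So (IC-M) holds.

Off $B$, the realized payoff $\max_i(s_i-k_i)$ exceeds $v$, and so equals the maximum in (4). On $B$, that maximum is $z_j$. By independence and $\mathbb E z_j=\mu_j-R$,

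$$\mathbb E[(s_j-R)\mathbf 1_B]=\mathbb E[z_j\mathbf 1_B].$$

The bound is thus attained by a mechanism that always allocates, and $U=1$. ∎

**Proof of Proposition 8.** If $s_i^*<k_i$, then $G_i^-(k_i)>0$ by (TH) and Proposition 1. So Proposition 7 shows that $U=1$ exactly when some $s_i^*\ge k_i$. Null information gives $s_j^*=\mu_j+c_j$, and part 1 follows.

In part 2, (TH) gives $s_i^*<k_i$ for every $i$ and every profile. Hence $U=1-\prod_iG_i^-(k_i)$. By Proposition 2, the $i$th factor has minimum $F_i(s_i^\dagger)>0$, attained exactly when $\Pr(s_i=k_i)=1-F_i(s_i^\dagger)$. The product is minimal exactly when every factor is. In that case $s_i\le k_i$ almost surely for all $i$, so $Y=0$, its least possible value. ∎

**Proof of Proposition 9.** The highest-mean mechanism is incentive compatible and earns $y$ under every distribution with means $(\mu_i)$. Under null information for all agents, any mechanism earns at most $\sum_ip_i(\mu_1,\dots,\mu_I)(\mu_i-R)\le y$. These two facts give both parts. ∎

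**Proof of Proposition 10.** Fix $\mathbf G$ and a mechanism $(p_i,q_i)_i$ satisfying (IC-M) under $\mathbf G$. Let $K_i(\cdot\mid t_i)$ be a conditional distribution of $s_i$ given $t_i$. Under full information, define

$$(\tilde p_i,\tilde q_i)(\mathbf t)=\int(p_i,q_i)(\mathbf s)\prod_jK_j(ds_j\mid t_j).$$

Averaging preserves the feasibility constraints. By independence, the new interim rules $\tilde P_i(x)$ and $\tilde Q_i(x)$ are the averages of $P_i$ and $Q_i$ under $K_i(\cdot\mid x)$. Hence

$$\tilde P_i(x)\ge\varphi_i\ge\tilde P_i(x')-\tilde Q_i(x')\qquad\text{for all }x,x'\in T_i,$$

so the new mechanism is incentive compatible. Finally, independence gives $\mathbb E(t_i\mid\mathbf s)=s_i$, and therefore

$$\mathbb E[\tilde p_i(\mathbf t)(t_i-R)-c_i\tilde q_i(\mathbf t)]=\mathbb E[p_i(\mathbf s)(t_i-R)-c_iq_i(\mathbf s)]=\mathbb E[p_i(\mathbf s)(s_i-R)-c_iq_i(\mathbf s)].$$

Every payoff available under $\mathbf G$ is thus available under full information. ∎
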